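# THE TAILS OF DIRICHLET AND PITMAN–YOR DIFFUSIONS AT EXCEPTIONAL TIMES

Claude

*Autonomous unpublished manuscript*

Let $\{F_s\}$ be the stationary Fleming–Viot diffusion whose marginal law is a Dirichlet prior, with a prior guess $\alpha_0$ that is continuous and has support unbounded above. At a fixed time, the tail of $F_s$ is smaller than every power of the tail of $\alpha_0$; see Doss and Sellke (1982). We show that there are random times at which $1-F_s(t)\ge\{1-\alpha_0(t)\}^\beta$ for all large $t$ if and only if $\beta\ge4$, and that these times have Hausdorff dimension $1-4/\beta$. For the Pitman–Yor diffusion with discount $\sigma$ and nonnegative concentration, the threshold is $4/(1+\sigma)^2$. In both cases we give an exact test for exponents that increase to the threshold.

*AMS subject classifications.* Primary, 60G17; secondary, 60G57, 60J68, 62G32.

*Key words and phrases.* Dirichlet process, Pitman–Yor process, Fleming–Viot process, exceptional times, tail index.

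## 1. Introduction.

Let $\alpha_0$ be a continuous distribution function on $\mathbb R$ with $\alpha_0(t)<1$ for all $t$, and let $\theta>0$. The Dirichlet prior with parameter $\theta\alpha_0$ (Ferguson, 1973) is the reversible law of the Fleming–Viot diffusion with parent-independent mutation; see Ethier and Griffiths (1993). This diffusion serves as a prior for a distribution that changes over time (Papaspiliopoulos, Ruggiero and Spanò, 2016). Forman, Rizzolo, Shi and Winkel (2022) constructed the corresponding diffusion for the prior of Pitman and Yor (1997) with discount $\sigma\in(0,1)$ and concentration $\theta\ge0$. Throughout, $\{F_s;\ s\ge0\}$ is one of these stationary diffusions, with prior guess $\alpha_0$. The Dirichlet case is $\sigma=0$, and $1/0$ means $\infty$.

We compare tails on a logarithmic scale. Define $\Phi_s$ by

$$\Phi_s(l)=-\log\{1-F_s(t)\},\qquad l=-\log\{1-\alpha_0(t)\},$$

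and define the lower and upper tail indices of $F_s$ relative to $\alpha_0$ by

$$a_s=\liminf_{l\to\infty}\Phi_s(l)/l,\qquad b_s=\limsup_{l\to\infty}\Phi_s(l)/l .$$

Doss and Sellke (1982) asked whether a Dirichlet sample resembles its prior guess, and found that in the tails it does not. Their envelopes give $a_s=b_s=\infty$ almost surely for each fixed $s$. For $\sigma>0$ the fixed-time value of both indices is $1/\sigma$. See Palacios Ramírez, de Carvalho and Gutiérrez (2022) for $\theta=0$; the other values of $\theta$ follow by absolute continuity.

These results leave open which tails the diffusion ever produces, since a property that holds at each fixed time can fail at random times. For instance, Schmuland (1991) showed that when $\sigma=0$ there are times with only finitely many atoms if and only if $\theta<1$. Berestycki, Döring, Mytnik and Zambotti (2014) studied the same question for generalized Fleming–Viot processes.

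Our main result determines how closely the whole tail of $F_s$ can ever approach that of $\alpha_0$. Put

$$E_\beta=\{s>0:\ 1-F_s(t)\ge\{1-\alpha_0(t)\}^\beta\ \text{ for all sufficiently large }t\},\qquad \beta_*=\frac4{(1+\sigma)^2}.$$

Note that $\beta_*<1/\sigma$. We say that a set of times has *dimension $d$ everywhere* if its intersection with every nonempty open subinterval of $(0,\infty)$ is nonempty and has Hausdorff dimension $d$.

**THEOREM 1.** *Almost surely, $E_\beta$ is empty for all $\beta<\beta_*$. For each $\beta\in[\beta_*,1/\sigma)$, almost surely $E_\beta$ has dimension*

$$1-\frac{\big(1+\sqrt{1-\sigma\beta}\,\big)^2}{\beta}$$

*everywhere.*

Thus, for a Dirichlet prior centered at the Cauchy distribution, there is never a time at which $1-F_s(t)\ge t^{-3.99}$ for all large $t$. We will see that there are times at which $1-F_s(t)\ge t^{-4}$ for all large $t$.

The reason for the threshold is that an unusually heavy tail must oscillate. For $0<a<b<1/\sigma$ let

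$$\kappa(a,b)=\frac1a+\frac{1-\sigma b}{b-a}.$$

**THEOREM 2.** *Almost surely, at every $s>0$ for which $b_s<1/\sigma$, we have $0<a_s<b_s$ and $\kappa(a_s,b_s)\le1$. Conversely, for each pair $0<a<b<1/\sigma$ with $\kappa(a,b)\le1$, almost surely $\{s:\ a_s=a,\ b_s=b\}$ has dimension $1-\kappa(a,b)$ everywhere.*

In particular, there is no time at which $\Phi_s(l)/l$ converges to a limit smaller than $1/\sigma$.

The threshold can be located much more precisely. For a function $B$, let $E(B)$ be the set of $s>0$ such that $\Phi_s(l)\le B(l)$ for all large $l$. Here a difference inequality takes the place of the usual integral test.

**THEOREM 3.** *Let $B(l)=l\beta(l)$, where $\beta$ is positive and nondecreasing and $\sup\beta<1/\sigma$. If some positive, strictly increasing sequence $x_k\to\infty$ satisfies*

$$x_1+\cdots+x_{k+1}\le B(x_k)+\sigma\{B(x_1)+\cdots+B(x_k)\}\quad\text{for all large }k,\tag{1}$$

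*then $E(B)$ is almost surely dense. Otherwise it is almost surely empty. In particular, if $c>0$ and $\beta(l)=\beta_*-c/(\log l)^2$ for large $l$, then $E(B)$ is almost surely nonempty if and only if*

$$c\le c_*=\Big(\frac1{1+\sigma}\log\frac2{1+\sigma}\Big)^2 .$$

Finally, in the Dirichlet case we identify the regular tails that $F_s$ can imitate.

**THEOREM 4.** *Let $\sigma=0$. Let $B$ be positive and strictly increasing to $\infty$ on $[1,\infty)$, with $\log B$ uniformly continuous. If $B(l)/l\to\infty$, then almost surely $\{s>0:\ \Phi_s(l)/B(l)\to1\}$ has dimension one everywhere. Otherwise this set is almost surely empty.*

Sets defined by an event that recurs at infinitely many scales are familiar from multifractal analysis; see Jaffard (1999). Membership in $E_\beta$ instead constrains every scale. It is closer to uniform Diophantine approximation, where Bugeaud and Liao (2016) found a joint spectrum for two exponents. For $\sigma=0$ and linear $B$, inequality (1) is that of the online bidding problem, whose optimal ratio is known to be 4 (Chrobak, Kenyon, Noga and Young, 2008). Our task is to show that this inequality governs the diffusion.

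Section 2 reduces both diffusions to a Poisson process. Section 3 gives bounds that hold at all times, Section 4 constructs exceptional times, and Section 5 proves the theorems. The letters $C$ and $c$ denote positive constants that may change from line to line. In pathwise statements they may depend on the sample path and on $s$.

## 2. A Poisson representation for the tails of $F_s$.

Let $N$ be the excursion measure of the squared Bessel process of dimension $-2\sigma$ (Pitman and Yor, 1982). An excursion $e$ is continuous, and is positive exactly on a bounded open interval starting at 0. A *path* is a shifted excursion $w=e(\cdot-r)$. It is *alive* where it is positive. Its *size* $m(w)$ is the larger of its lifetime and its maximum. We use two properties of $N$: that $0<N(m\ge1)<\infty$, and that the image of $N$ under $e\mapsto he(\cdot/h)$ is $h^{1+\sigma}N$.

Both diffusions are obtained from a process $Z_s=\sum_iw_i(s)\delta_{\xi_i}$ whose total mass $|Z_s|$ is continuous. One divides $Z_s$ by $|Z_s|$ and runs it on the clock $\int_0^s dr/|Z_r|$, up to the first time $\zeta$ at which the mass vanishes. Only finitely many atoms of $Z_0$ survive to any positive time. They do not affect the tails, and we omit them. The locations of the other atoms are independent with law $\alpha_0$, and are independent of the paths. The paths are as follows.

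*The case $\sigma=0$* (Shiga, 1990). The paths are $e(\cdot-r)$, where the pairs $(r,e)$ form a Poisson process with intensity proportional to $\theta\,dr\,N(de)$ on $r>0$.

*The case $\sigma>0$* (Forman, Rizzolo, Shi and Winkel, 2022). A *scaffolding* consists of a Poisson process of pairs $(u,e)$ with intensity $du\,N(de)$, together with the process $X$ for which $X_u-X_0$ is the compensated sum of the lifetimes up to $u$. This $X$ is stable of index $1+\sigma$ and has no negative jumps. The pair $(u,e)$ produces the path $e(\cdot-X_{u-})$.

Each initial atom has a scaffolding that starts at the height of its death time and is stopped on reaching 0. Only finitely many of these exceed any given positive height. In addition, excursions of a scaffolding above its running minimum immigrate at a rate proportional to $\theta$. Up to any horizon $T$, the immigrants can therefore be realized by running finitely many scaffoldings from $T$ down to 0 and retaining each such excursion independently with a fixed probability.

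The clock is a $C^1$ diffeomorphism from $(0,\zeta)$ onto $(0,\infty)$, so it preserves density and Hausdorff dimension. From now on, $s$ denotes the time of $Z$. It suffices to work below an arbitrary fixed horizon.

Call $\lambda_i=-\log\{1-\alpha_0(\xi_i)\}$ the *level* of an atom. The levels are independent standard exponential variables, and for large $l$,

$$\Phi_s(l)=\log|Z_s|-\log\sum_{\lambda_i>l}w_i(s).$$

We will work mainly with

$$\Psi_s(l)=-\log\max_{\lambda_i>l}w_i(s),$$

which is nondecreasing in $l$ and tends to $\infty$.

When $\sigma=0$, the pairs $(w_i,\lambda_i)$ form a Poisson process with intensity $\Lambda(dw)\nu(dl)$, where $\Lambda$ is the intensity of the paths and $\nu(dl)=e^{-l}dl$.

When $\sigma>0$, we condition on the paths and let $\Lambda$ be their counting measure. We give each path an independent Poisson process of marks with intensity $\nu(dl)=dl/(e^l-1)$ on $(0,\infty)$. The largest mark is standard exponential, and we take it as the level. The pairs (path, mark) then form a Poisson process with intensity $\Lambda(dw)\nu(dl)$. Including the extra marks does not change $\Psi_s$.

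In both cases we call the Poisson pairs $(w,\lambda)$ with $\lambda>1$ *points*, and call $\lambda$ the level of the point. On $(1,\infty)$ the density of $\nu$ lies between $e^{-l}$ and $2e^{-l}$.

A path has *class* $j\ge1$ if $e^{-j}\le m<e^{1-j}$, and class 0 if $m\ge1$. For a nondegenerate compact interval $J\subset(0,\infty)$, consider the following conditions.

**(U)** For every $j\ge0$ and every interval $I\subset J$ of length at most $e^{-j}$,
$$\Lambda(w\text{ has class }j\text{ and is alive somewhere in }I)\le Ce^{\sigma j}.$$

**(L)** There is $K\ge1$ such that, for all sufficiently small $h$ and all $s\in J$,
$$\Lambda\{w(s)\ge h,\ m(w)\le Kh\}\ge ch^{-\sigma}.$$

**LEMMA 1.** *Almost surely, (U) holds on every $J$, and every nonempty open subinterval of $(0,\zeta)$ contains a $J$ with rational endpoints on which (L) holds.*

PROOF. Let $\Lambda_0$ be the image of $dr\,N(de)$, $r\in\mathbb R$, under $(r,e)\mapsto e(\cdot-r)$. By scaling, $N(m\ge h)=Ch^{-1-\sigma}$. A path of class $j\ge1$ that is alive in $I$ starts in a given interval of length at most $4e^{-j}$. Hence $\Lambda_0$ satisfies the bound in (U) for $j\ge1$. Scaling also gives

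$$\Lambda_0\{w\ge h\text{ on }[s,s+h],\ m\le Kh\}=c_Kh^{-\sigma}.\tag{2}$$

As $h\downarrow0$, the sets $\{w\ge h\text{ on }[0,h]\}$ increase to $\{w(0)>0\}$, which has positive measure. By scaling they all have positive measure, so $c_K>0$ for large $K$.

If $\sigma=0$, then $\Lambda$ is a multiple of $\Lambda_0$ restricted to $r>0$. Paths of class 0 that start in a bounded interval have finite measure. So (U) and (L) hold on every $J$.

Let $\sigma>0$. Fix one scaffolding, not stopped, and an interval $[u_1,u_2]$ with rational endpoints. The occupation measure of $X$ on this interval has a bounded continuous density $f$ (Boylan, 1964). Let $n(\mathcal A)$ be the number of paths produced in this interval that lie in a set $\mathcal A$. Its compensator is

$$A(\mathcal A)=\int f(r)\,N\{e(\cdot-r)\in\mathcal A\}\,dr .$$

The exponential supermartingales of a counting process give

$$P(n>2A+x)\le e^{-x},\qquad P(n<A/2-x)\le e^{-x}.\tag{3}$$

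For each $j$, take a grid of intervals $I$ of length $h=e^{-j}$ covering $[0,j]$. Apply (3), with $x=3j$, to the set in (U) and to the set in (2) for each such $I$. By the Borel–Cantelli lemma, $A/2-3j\le n\le2A+3j$ for all these sets once $j$ is large. This holds simultaneously for all scaffoldings and all rational intervals.

Since $j=o(e^{\sigma j})$, the paths produced in $[u_1,u_2]$ satisfy (U) on every $J$; the finitely many small values of $j$ involve only finitely many paths. They satisfy (L), with $eK$ in place of $K$, on every $J$ on which $f$ is positive.

The paths of $Z$ that are alive in $J$ come from bounded stretches of finitely many scaffoldings. This proves (U).

Now let $O\subset(0,\zeta)$ be a nonempty open interval and let $s\in O$. Since $Z_s\ne0$, some retained stretch of scaffolding goes from above $s$ to below $s$. It has no negative jumps, so it stays in $O$ throughout some rational interval $[u_1,u_2]$. The corresponding $f$ is positive on some $J\subset O$, and (L) holds there. ∎

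Related uniform estimates for scaffoldings appear in Forman, Pal, Rizzolo and Winkel (2018). We next check that the largest atom determines the tail in the range of interest.

**LEMMA 2.** *Put $\Psi_s'(l)=\min\{\Psi_s(l),l/\sigma\}$. Almost surely, for every $s\in(0,\zeta)$ and all large $l$,*

$$\Psi_s'(l)-3\log\Psi_s'(l)\le\Phi_s(l)\le\Psi_s(l)+C,$$

*where the left side is read as $\infty$ if $\Psi'_s(l)=\infty$.*

PROOF. The upper bound is immediate, as is the case $\Psi_s'(l)=\infty$. Fix $J$, and for each $j$ divide it into $O(e^j)$ intervals of length at most $e^{-j}$. The number of points of class $j$ and level above $\sigma n$ that are alive in one of these intervals is Poisson with mean at most $Ce^{\sigma(j-n)}$. It exceeds twice its mean plus $3(j+n)$ with probability at most $e^{-3(j+n)}$. So almost surely all these counts, for $j\ge0$ and $n\ge1$, are at most $C\{e^{\sigma(j-n)}+j+n\}$.

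Take $n=\lfloor\Psi_s'(l)\rfloor$. An atom with level above $l$ has level above $\sigma n$, and its mass at time $s$ is at most $e^{-n}$. If its class is $j\ge1$, this mass is also at most $e^{1-j}$. Therefore

$$\sum_{\lambda_i>l}w_i(s)\le C\sum_{j\le n}ne^{-n}+C\sum_{j>n}\{e^{\sigma(j-n)}+j\}e^{-j}\le Cn^2e^{-n}.$$

Taking logarithms proves the lemma. ∎

## 3. Bounds that hold at all times.

At a fixed time, a point of class $j$ and level about $\lambda>\sigma j$ is alive with probability of order $e^{-(\lambda-\sigma j)}$. Paths of class at most $n$ offer about $e^n$ essentially different times. The excesses $\lambda-\sigma j$ of such points that are alive together should therefore add up to at most about $n$. To make this precise, put

$$R_s(n)=\sum(\lambda-\sigma j-2\log n)^+,\qquad r(s)=\limsup_{n\to\infty}R_s(n)/n,$$

where the sum is over the points alive at $s$ whose class $j$ is at most $n$.

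**LEMMA 3.** *Almost surely, for every $s>0$, we have $R_s(n)\le n+3\log n$ for all large $n$. In particular, $r(s)\le1$. For each $\kappa\in(0,1]$, almost surely $\dim\{s:r(s)\ge\kappa\}\le1-\kappa$.*

PROOF. Divide $J$ into $O(e^n)$ intervals $I$ of length at most $e^{-n}$. Define $R_I(n)$ in the same way as $R_s(n)$, using the points alive somewhere in $I$. By the exponential formula for Poisson processes and (U),

$$\log E\exp\{(1-1/n)R_I(n)\}\le\sum_{j=0}^nCe^{\sigma j}\cdot2e^{-\sigma j}n^{-2}\int_0^\infty e^{-y/n}dy\le C.$$

Hence $P\{R_I(n)\ge x\}\le Ce^{-(1-1/n)x}$. For $x=n+3\log n$ this is $O(e^{-n}n^{-3})$, and the first assertion follows from the Borel–Cantelli lemma.

Let $0<\kappa'<\kappa$. The expected number of intervals with $R_I(n)\ge\kappa'n$ is $O(e^{(1-\kappa')n})$. For $d>1-\kappa'$, the sum of $|I|^d$ over all such intervals and all $n$ is therefore finite almost surely. Each $s\in J$ with $r(s)\ge\kappa$ lies in infinitely many of them. This proves the dimension bound. ∎

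Now fix a sample path for which Lemma 2 and the first assertion of Lemma 3 hold, and a time $s\in(0,\zeta)$ with $b_s<1/\sigma$. By Lemma 2, $\Psi_s$ is finite and

$$\Psi_s(l)=\Phi_s(l)+O(\log l).\tag{4}$$

Choose a large $x_0$. Given $x_k$, put $H_{k+1}=\Psi_s(x_k)$, and let $x_{k+1}>x_k$ be the level of an atom that attains the maximum in $\Psi_s(x_k)$. Then

$$\Psi_s(l)=H_{k+1}\quad\text{for }x_k\le l<x_{k+1}.$$

We have $x_k\to\infty$, since otherwise infinitely many atoms would have masses bounded away from zero. Consequently

$$a_s=\liminf H_k/x_k,\qquad b_s=\limsup H_{k+1}/x_k .\tag{5}$$

**LEMMA 4.** *For this sequence, $k=O(\log x_k)$ and*

$$\sum_{i=1}^k(x_i-\sigma H_i)\le R_s(\lceil H_k\rceil)+O(\log^2x_k)\le H_k+O(\log^2x_k).\tag{6}$$

*Moreover, $0<a_s<b_s$ and $r(s)\ge\kappa(a_s,b_s)$.*

PROOF. The atoms with levels $x_1,\dots,x_k$ are distinct and alive at $s$. The $i$th has mass $e^{-H_i}$, so its class is at most $\lceil H_i\rceil$. With $n=\lceil H_k\rceil$, it follows that for $1\le p\le k$,

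$$\sum_{i=p}^k(x_i-\sigma H_i)\le R_s(n)+(k-p+1)(1+2\log n).\tag{7}$$

Take $b_s<b'<1/\sigma$. For large $i$ we have $H_i\le b'x_{i-1}\le b'x_i$, and so $x_i-\sigma H_i\ge(1-\sigma b')x_i$.

Apply (7) to the indices for which $x_i\in[y,2y]$, where $y$ is large. Then $n\le2b'y+1$, and $R_s(n)\le2n$ by Lemma 3. Each term on the left is at least $(1-\sigma b')y$. The number of these indices is therefore bounded as $y\to\infty$. This gives $k=O(\log x_k)$, and (6) follows from (7) with $p=1$. In turn, (6) gives $H_k\ge(1-\sigma b'-o(1))x_k$, so $a_s>0$.

Take $0<a'<a_s$. By (5), for large $i$,

$$x_{i-1}\ge H_i/b'\ge(a'/b')x_i .$$

Hence $\sum_{i<k}x_i\ge\{a'/(b'-a')-o(1)\}x_k$, and

$$\sum_{i=1}^k(x_i-\sigma H_i)=x_k+\sum_{i=1}^{k-1}(x_i-\sigma H_{i+1})-\sigma H_1\ge\Big\{1+\frac{(1-\sigma b')a'}{b'-a'}-o(1)\Big\}x_k .$$

Divide by $H_k$ along a subsequence on which $H_k/x_k\to a_s$. By (6),

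$$r(s)\ge\frac1{a_s}\Big\{1+\frac{(1-\sigma b')a'}{b'-a'}\Big\}.$$

Let $a'\uparrow a_s$ and $b'\downarrow b_s$. If $a_s=b_s$, the right side tends to $\infty$, contrary to Lemma 3. Otherwise it tends to $\kappa(a_s,b_s)$. ∎

## 4. Construction of exceptional times.

We now find times at which $\Psi_s$ follows a prescribed staircase. The method is that of multiplicative martingales; see Kahane (1987).

Let $x_k<y_k\le x_{k+1}$ and $H_k\le H_{k+1}$ be nonrandom sequences, defined for all large $k$ and tending to $\infty$. Put

$$q_k=e^{\sigma H_k}(e^{-x_k}-e^{-y_k}),\qquad Q_k=\sum_{i\le k}\log^+(1/q_i).$$

**LEMMA 5.** *Suppose that (U) and (L) hold on $J$, that $0\le d<1$, and that*

$$\{(1-d)H_k-Q_k\}/k\to\infty.\tag{8}$$

*Suppose also that one of the following holds:*

*(a) $\sum_kH_k\exp(\sigma H_k-y_{k-1})<\infty$;*

*(b) $\sigma=0$ and $d>0$.*

*Then almost surely there is a nonempty set of $s\in J$, of dimension at least $d$, on which*

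$$\Psi_s(x_k)\le H_k\quad\text{and}\quad\Psi_s(y_{k-1})\ge H_k-\log K\quad\text{for all large }k.\tag{9}$$

PROOF. Put $h_k=e^{-H_k}$. For $s\in J$, define two counts:

- $n_k(s)$ is the number of points with level in $(x_k,y_k]$, $w(s)\ge h_k$ and $m(w)\le Kh_k$;
- $n_k'(s)$ is the number of points with level in $(y_{k-1},y_k]$, $w(s)>0$ and $m(w)>Kh_k$.

Let $A_k=\{s\in J:\ n_k(s)\ge1,\ n'_k(s)=0\}$. By (U), only finitely many points enter the definition of $A_k$, so $A_k$ is compact. If $s\in A_k$ for all large $k$, then (9) holds.

Let $\mu_k(s)$ and $v_k(s)$ be the means of $n_k(s)$ and $n'_k(s)$. For each $k$ both are bounded on $J$, and for large $k$ condition (L) gives $\mu_k(s)\ge cq_k$. Define

$$D_k(s)=\frac{n_k(s)}{\mu_k(s)}\,e^{v_k(s)}\,1\{n_k'(s)=0\}.$$

The processes $n_k$ and $n_k'$ use disjoint ranges of sizes, and different values of $k$ use disjoint ranges of levels. Thus the processes $D_k$ are independent, and $ED_k(s)=1$.

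Let $\delta=|s-s'|$. Let $\mu_k(s,s')$ and $v_k(s,s')$ be the mean numbers of points counted at both times by $n_k$ and by $n_k'$. The first is at most $\mu_k(s')$, and vanishes if $\delta>Kh_k$. Therefore

$$ED_k(s)D_k(s')=\Big\{1+\frac{\mu_k(s,s')}{\mu_k(s)\mu_k(s')}\Big\}e^{v_k(s,s')}\le\Big\{1+\frac{1\{\delta\le Kh_k\}}{cq_k}\Big\}e^{v_k(s,s')}.\tag{10}$$

A path that contributes to $v_k(s,s')$ has size at least $\max(h_k,\delta)$. Summing (U) over the possible classes gives

$$v_k(s,s')\le C\,\nu(y_{k-1},y_k]\,e^{\sigma H_k}\big[1+\min\{H_k,\log^+(1/\delta)\}\big].$$

In case (a), put $\eta=0$. In case (b), take any $\eta\in(0,d)$. In either case, if $p$ is large enough,

$$\sum_{k\ge p}v_k(s,s')\le C+\eta\log^+(1/\delta).\tag{11}$$

Consider the measures $M_{p,n}(ds)=\prod_{k=p}^nD_k(s)\,ds$ on $J$. By (10) and (11),

$$E\prod_{k=p}^nD_k(s)D_k(s')\le C\delta^{-\eta}\Big[1+\sum_{k\ge p}e^{Q_k+Ck}\,1\{\delta\le Kh_k\}\Big].$$

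Integrating and using (8), we obtain

$$\sup_nE\iint\frac{M_{p,n}(ds)M_{p,n}(ds')}{|s-s'|^{d-\eta}}\le C+C\sum_{k\ge p}e^{Q_k+Ck-(1-d)H_k}<\infty.\tag{12}$$

In particular, $M_{p,n}(J)$ is an $L^2$-bounded martingale in $n$ with mean $|J|$. So the event $\Omega_p$ that its limit is positive has positive probability. Since $D_p$ is almost surely bounded on $J$, we have $\Omega_p\subset\Omega_{p+1}$ up to a null set. The union of the $\Omega_p$ is thus, up to a null set, a tail event for the independent processes $D_k$. It therefore has probability one.

By Fatou's lemma, the double integrals in (12) are almost surely bounded along a subsequence. On $\Omega_p$, a further subsequence of $M_{p,n}$ converges weakly to a nonzero measure of finite $(d-\eta)$-energy. This measure is carried by the compact set $\bigcap_{k\ge p}A_k$. That set is therefore nonempty, and by Frostman's criterion its dimension is at least $d-\eta$. In case (b), let $\eta\downarrow0$. ∎

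By Lemma 1, the conclusion holds in every nonempty open subinterval of $(0,\zeta)$.

## 5. Sharp envelopes for the tails of $F_s$.

PROOF OF THEOREM 2. The first assertion and the upper bound for the dimension follow from Lemmas 3 and 4. For the lower bound, write $\kappa=\kappa(a,b)$ and take

$$x_k=(b/a)^k,\qquad y_k=x_k+1,\qquad H_k=ax_k+k^2 .$$

Then

$$Q_k\le(1-\sigma a)\sum_{i\le k}x_i+O(k)\le\frac{(1-\sigma a)b}{b-a}\,x_k+O(k)=\kappa ax_k+O(k).$$

So (8) holds with $d=1-\kappa$. Condition (a) holds because $H_k/y_{k-1}\to b<1/\sigma$.

At a time satisfying (9), we have $\Psi_s\le H_k$ on $[x_{k-1},x_k]$ and $\Psi_s\ge H_k-\log K$ on $[y_{k-1},y_k]$. Hence $\Psi_s(l)/l$ has lower limit $a$, attained along $x_k$, and upper limit $b$, attained along $y_k$. Since $b<1/\sigma$, Lemma 2 gives $a_s=a$ and $b_s=b$. ∎

For Theorem 3 we must show that logarithmic errors, such as those in (6), do not affect the solvability of (1). Let $B$ be as in that theorem, and write

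$$G_k(x)=B(x_k)+\sigma\sum_{i=1}^kB(x_i)-\sum_{i=1}^{k+1}x_i .$$

**LEMMA 6.** *Suppose that a positive, strictly increasing sequence $x_k\to\infty$ satisfies $G_k(x)\ge-C\log^2x_{k+1}$ for large $k$. Then there are $q>1$ and a positive, strictly increasing sequence $x'$ such that $x'_{k+1}-x'_k\to\infty$ and $G_k(x')\ge q^k$ for large $k$.*

PROOF. Put $\beta_i=\beta(x_i)$ and $S_k=\sum_{i\le k}(1-\sigma\beta_i)x_i$, so that

$$G_k(x)=\beta_kx_k-S_k-x_{k+1}.$$

The factors $1-\sigma\beta_i$ are bounded away from zero. The hypothesis gives $S_k+x_{k+1}/2\le Cx_k$ for large $k$. This has three consequences:

- $\log x_{k+1}=O(k)$, so that $G_k(x)\ge-Ck^2$;
- $x_{k+1}/S_k$ lies between two positive constants $c_1$ and $C_1$;
- $S_k\le C(S_k-S_{k-1})$, so that $S_k$ grows at least geometrically.

Choose $q>1$ so close to 1 that $\sum q^k/S_k<\infty$ and $1/(q-1)>C_1+2$. Put

$$\gamma_k=1+\sum_{i=1}^{k-1}q^i/S_i,\qquad x_k'=\gamma_kx_k .$$

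The $\gamma_k$ are bounded, and $x'_{k+1}-x'_k\ge(\gamma_{k+1}-\gamma_k)x_{k+1}\ge c_1q^k$. Since $\beta(x_i')\ge\beta_i$, summation by parts gives

$$\begin{aligned}G_k(x')&\ge\gamma_kG_k(x)+\sum_{i=1}^{k-1}(\gamma_{i+1}-\gamma_i)S_i-(\gamma_{k+1}-\gamma_k)x_{k+1}\\&\ge-Ck^2+\frac{q^k-q}{q-1}-C_1q^k .\end{aligned}$$

This exceeds $q^k$ for large $k$. ∎

PROOF OF THEOREM 3. *Necessity of (1).* Suppose that $s\in E(B)$. Then $b_s<1/\sigma$, and by (4) the sequence of Section 3 satisfies $H_{i+1}\le B(x_i)+O(\log x_i)$. Substitute this in (6), with $k+1$ in place of $k$, and use $k=O(\log x_k)$. We obtain $G_k(x)\ge-C\log^2x_{k+1}$. By Lemma 6, (1) has a solution.

*Sufficiency of (1).* By Lemma 6, we may suppose that $G_k(x)\ge q^k$ for large $k$ and that $x_{k+1}-x_k\to\infty$. Take

$$y_k=x_k+1,\qquad H_k=B(x_{k-1})-k .$$

Since $B(x_k)-B(x_{k-1})\ge\beta(x_1)(x_k-x_{k-1})\to\infty$, the $H_k$ eventually increase to $\infty$. We have $\log^+(1/q_k)=x_k-\sigma H_k+O(1)$, and hence

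$$H_k-Q_k=G_{k-1}(x)+O(k^2).$$

Thus (8) holds with $d=0$. Condition (a) holds because $\sup\beta<1/\sigma$. At a time satisfying (9), for large $k$ and $x_{k-1}\le l\le x_k$,

$$\Phi_s(l)\le H_k+C\le B(x_{k-1})\le B(l).$$

So $E(B)$ is dense.

*The constant $c_*$.* Let $\beta(l)=\beta_*-c/(\log l)^2$ for large $l$. What follows is a discrete form of Kneser's oscillation test. Put $\rho=2/(1+\sigma)$, so that $\beta_*=\rho^2$ and $c_*=\beta_*(\log\rho)^2/4$. Write

$$L_k=x_1+\cdots+x_k=\rho^kT_k,\qquad\varepsilon_k=1-\frac{\beta(x_k)}{\beta_*}=\frac{c}{\beta_*(\log x_k)^2}.$$

Suppose that (1) holds. Since $\beta$ is nondecreasing, $L_{k+1}\le\beta(x_k)\{(1+\sigma)L_k-L_{k-1}\}$. Equivalently,

$$T_{k+1}\le(1-\varepsilon_k)(2T_k-T_{k-1}).$$

With $\Delta_k=T_k-T_{k-1}$, this implies $\Delta_k-\Delta_{k+1}\ge\varepsilon_kT_{k+1}$. So $T$ is positive and eventually concave. It follows that $\Delta_k\ge0$ for large $k$, that $T_k=O(k)$, and that $z_k=\Delta_k/T_k=O(1/k)$. In particular $\log x_k\le(1+o(1))k\log\rho$, whence

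$$\liminf k^2\varepsilon_k\ge c/(4c_*).$$

Also,

$$z_k-z_{k+1}=\frac{\Delta_k-\Delta_{k+1}}{T_k}+\frac{\Delta_{k+1}^2}{T_kT_{k+1}}\ge\varepsilon_k+z_{k+1}^2 .$$

Sum from $k$ to $\infty$ and put $z=\liminf kz_k<\infty$. We obtain $z\ge c/(4c_*)+z^2$, which forces $c\le c_*$.

For the converse it is enough to treat $c=c_*$. For large $k$, take $T_k=(k\log k)^{1/2}$, $L_k=\rho^kT_k$ and $x_k=L_k-L_{k-1}$. The choice of the first few $x_k$ changes $G_k$ only by a constant. Taylor expansion gives

$$\varepsilon_k=\frac1{4k^2}+O\Big(\frac{\log k}{k^3}\Big),\qquad\frac{2T_k-T_{k-1}}{T_{k+1}}=1+\frac1{4k^2}+\frac1{4k^2\log^2k}+O(k^{-3}).$$

Since $x_i=O(\rho^{i-k}L_k)$ for $i\le k$, the first expansion also gives

$$\sum_{i\le k}B(x_i)=\beta(x_k)L_k+O(L_kk^{-3}\log k).$$

Therefore

$$\frac{G_k(x)}{L_{k+1}}=(1-\varepsilon_k)\frac{2T_k-T_{k-1}}{T_{k+1}}-1+O\Big(\frac{\log k}{k^3}\Big)=\frac{1+o(1)}{4k^2\log^2k},$$

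and (1) holds. ∎

PROOF OF THEOREM 1. For $0<b<1/\sigma$, the Cauchy–Schwarz inequality gives

$$\kappa_0(b):=\min_{0<a<b}\kappa(a,b)=\frac{(1+\sqrt{1-\sigma b})^2}{b},$$

with the minimum at $a=b/(1+\sqrt{1-\sigma b})$. The function $\kappa_0$ is continuous and strictly decreasing, and $\kappa_0(\beta_*)=1$.

If $s\in E_\beta$ and $\beta<1/\sigma$, then $b_s\le\beta$, so $r(s)\ge\kappa_0(\beta)$ by Lemma 4. By Lemma 3, $E_\beta$ is empty for $\beta<\beta_*$, and has dimension at most $1-\kappa_0(\beta)$ otherwise.

If $\beta_*<b<\beta$, then $E_\beta$ contains every time with $b_s=b$. Theorem 2 gives the lower bound $1-\kappa_0(b)$ in every interval, and we let $b\uparrow\beta$. Finally, $E_{\beta_*}$ contains the dense set given by Theorem 3 with $c=c_*$. ∎

PROOF OF THEOREM 4. Since $\sigma=0$, Lemma 2 shows that $\Phi_s\sim B$ if and only if $\Psi_s\sim B$.

Suppose that $\Psi_s\sim B$ for some $s$, and that $B(l)\le Al$ for a constant $A$ and arbitrarily large $l$. Fix an integer $M>3A$. For such an $l$, choose $l=l_0<\cdots<l_M$ with $B(l_i)=(1+i/M)B(l)$. If $l$ is large, the values $\Psi_s(l_i)$ are distinct and at most $n=\lceil3Al\rceil$. So there are $M+1$ distinct atoms alive at $s$ with level above $l$ and class at most $n$. Lemma 3 gives

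$$(M+1)(l-2\log n)\le n+3\log n,$$

which is false for large $l$. This proves the second assertion.

Now suppose that $B(l)/l\to\infty$. By uniform continuity, for each $M$ there is a finite $\omega(M)$ such that

$$\log B(y)-\log B(x)=1/M\quad\text{implies}\quad-\log(1-e^{-(y-x)})\le\omega(M).$$

Since $B^{-1}(e^{n+1})=o(e^n)$, we can choose integers $M_n\to\infty$ so slowly that

$$M_n\{B^{-1}(e^{n+1})+\omega(M_n)+1\}=o(e^n).\tag{13}$$

Let $x_k$ list in increasing order the solutions of $\log B(x)=n+i/M_n$, for $0\le i<M_n$ and all large $n$. Put $y_k=x_{k+1}$ and $H_k=B(x_k)$. Summing (13) over $n$ shows that $Q_k+k=o(H_k)$. Hence case (b) of Lemma 5 applies for every $d\in(0,1)$. At a time satisfying (9), for large $k$,

$$H_k-\log K\le\Psi_s(l)\le H_{k+1}\quad\text{for }x_k\le l\le x_{k+1}.$$

Since $H_{k+1}/H_k\to1$, this gives $\Psi_s\sim B$. ∎

EXAMPLE 1. Let $\sigma=0$ and let $\alpha_0$ be the Cauchy distribution. At a fixed time, $F_s$ has moments of all orders. Theorem 3 gives a dense set of times at which $1-F_s(t)\ge t^{-4}$ for all large $t$, because its second-order term absorbs constant factors. At each of these times Theorem 2 forces $b_s=4$ and $a_s=2$. The tail therefore swings forever between $t^{-2+o(1)}$ and $t^{-4+o(1)}$.

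By Theorem 4, each of the functions $t^2/2$, $t$ and $(\log t)^2$ is asymptotic to $-\log\{1-F_s(t)\}$ on a set of times of dimension one. On the logarithmic scale, the diffusion thus imitates normal, exponential and lognormal tails. It never imitates a Pareto tail of any index.

EXAMPLE 2. Let $\sigma=1/2$. The fixed-time index is 2 and the threshold is $16/9$. As $\beta$ increases from $16/9$ toward 2, the dimension of $E_\beta$ increases from 0 toward $1/2$. For $\beta>2$, almost every time belongs to $E_\beta$. The dimension is therefore discontinuous at $\beta=2$.

REMARK 1. The corresponding statements hold for the left tail when $\alpha_0(t)>0$ for all $t$. For $\sigma>0$ we have not determined the dimension of $E_{1/\sigma}$, and Theorem 2 does not describe the times with $b_s\ge1/\sigma$.

REMARK 2. Suppose that finitely many observations are drawn, at fixed times, from mixtures of a family of densities with mixing distributions $F_s$. Whenever the marginal likelihood is positive and finite, the posterior law of the path is absolutely continuous with respect to the prior law. Theorems 1–4 then hold under the posterior as well. As in the static setting of Doss and Sellke (1982), the data do not change which tails are possible.
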